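\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mbI}{\mathbb{I}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\fad}{\widehat{f}_{\mathrm{ad}}}

\title{Distributed Adaptive Nearest Neighbor Classifier:\\
A Short Proof of the Regret Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Xu and Shang showed that a nearest neighbor (NN) classifier which pools
labels from several machines, and selects the number of neighbors from the data,
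is minimax optimal up to a logarithmic factor when every machine holds enough
observations. We give a short proof of their theorem, for the same algorithm and
under the same assumptions. Up to a deterministic step of the search, the bias
is bounded by one random variable that is independent of the query point, so the
margin condition can be applied to that variable directly. The probabilistic
tools are Hoeffding's inequality and the second moment of a uniform order
statistic. The argument needs no uniform convergence and no condition on the
sub-sample sizes. It therefore also gives the rate for small sub-samples,
including the unequal case that was left open.
\end{abstract}

\noindent\textbf{Keywords:} Nearest Neighbors, Distributed Learning, Margin
Condition, Order Statistics

\section{Introduction}\label{sec:intro}

A nearest neighbor (NN) classifier labels a query point by a vote among the
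closest training observations. Let the training data be $N$ independent copies
of a pair $(Y,\bfX)$ taking values in $\{0,1\}\times[0,1]^d$, and write
$\eta(\bfx)=\pr(Y=1\mid\bfX=\bfx)$. The vote is meant to reproduce the Bayes
rule $f^*(\bfx)=\mbI(\eta(\bfx)\geq1/2)$, which is harder where the signal
$\zeta(\bfx)=|\eta(\bfx)-1/2|$ is small.

Throughout, $(Y,\bfX)$ is a test pair independent of the training data. The
regret of a trained classifier $\widehat f$ is
\begin{equation}\label{eq:regret}
\mcR(\widehat f)=\pr(\widehat f(\bfX)\neq Y)-\pr(f^*(\bfX)\neq Y)
=2\,\ev\big[\zeta(\bfX)\,\mbI\big(\widehat f(\bfX)\neq f^*(\bfX)\big)\big],
\end{equation}
where the second form follows by conditioning on $\bfX$ and the training data.
This paper concerns the regret of the classifier of \citet{liu2021}, in which
the data are held by $m$ machines and the size of the vote is chosen separately
for each query.

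\medskip
\noindent\textbf{Notation:} The law of $\bfX$ is $P_\bfX$, its support is
$\Omega$, and $\lambda$ is Lebesgue measure. The closed Euclidean ball with
center $\bfx$ and radius $r$ is $B(\bfx,r)$. For a real random variable $Z$, put
$\|Z\|_q=(\ev|Z|^q)^{1/q}$. Both $a_N\lesssim b_N$ and $b_N\gtrsim a_N$ mean
$a_N=O(b_N)$, and $\asymp$ means that the relation holds in both directions.

\subsection{Related Work}

Under the assumptions of Section~\ref{sec:assumptions}, the minimax rate of the
regret is $N^{-\beta(1+\alpha)/(2\beta+d)}$ \citep{audibert2007}. The $k$-NN
classifier attains it for a suitable deterministic $k$
\citep{chaudhuri2014,gadat2016}. \citet{chaudhuri2014} and \citet{doring2018}
measure the smoothness of $\eta$ by the probability of a ball instead of its
radius, and we borrow this device: inequality \eqref{eq:modlip} below is the
modified Lipschitz condition of the latter paper. It is classical that the
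probabilities of nearest neighbor balls are uniform order statistics; see
\citet{biau2015}. For data divided into equal parts, \citet{qiao2019} obtained
the minimax rate with a growing deterministic $k$, and \citet{ryu2022} obtained
it up to logarithmic factors for the pooled vote with fixed $k$.

Rules that enlarge $k$ until the vote is significant were introduced by
\citet{cai2019} and \citet{balsubramani2019}, and are related to the method of
\citet{lepskii1991}. We take from this line of work the observation that a
confidence band both prevents a stop with the wrong sign and forces a stop once
the signal is strong enough. The closest antecedent of our proof is Theorem~1 of
\citet{balsubramani2019}, which already treats one query point at a time. It
concerns a single sample, where the voters fill one ball, and its analysis uses
a high-probability bound on the number of observations in a ball. For a
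different adaptive rule, \citet{puchkin2020} derive the regret from pointwise
moment bounds.

\citet{liu2021} combined the stopping rule with sub-samples of sizes
$n_1,\ldots,n_m$. Their main result, Theorem~1 of that paper, says that the
resulting classifier $\fad$ satisfies
\begin{equation}\label{eq:target}
\mcR(\fad)\lesssim\Big(\frac{\log N}{N}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}}
\quad\text{if}\quad \min_j n_j\gtrsim N^{1-\epsilon}
\text{ for some }\epsilon<\frac{2\beta}{2\beta+d}.
\end{equation}
Theirs is the only proof of \eqref{eq:target} that we know. It counts the
possible neighbor sets by a hyperplane arrangement, deduces concentration
uniformly in the query, and bounds the neighbor radii uniformly from above and
below. It then compares the selected numbers of neighbors with four auxiliary
sequences, two of them random. Six lemmas are used, and three more are needed
for small sub-samples of equal size.

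\subsection{Our Contribution}

We prove \eqref{eq:target} from two elementary lemmas and one deterministic
reference step. The savings have two sources.

\textbf{(1) One query point.} The regret \eqref{eq:regret} involves a single
query, so a union bound over the steps of the search is enough. The counting of
neighbor sets and the covering of $\Omega$ are no longer needed.

\textbf{(2) A bias bound independent of the query.} We do not show that the
neighbors on every machine are close to the query with high probability. We
bound the bias, at all relevant steps together, by a fixed weighted sum of
powers of uniform order statistics. This sum is independent of the query, and
the margin condition reduces the regret to one of its moments. No tail bound for
the radii and no union bound over the machines remain.

The first point carries the viewpoint of \citet{balsubramani2019} over to pooled
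samples. The second is the step we add. Because it puts no restriction on the
$n_j$, one inequality covers both of the adaptive theorems of \citet{liu2021}.
Their two non-adaptive theorems follow from the same lemmas in a few lines.

Section~\ref{sec:alg} recalls the classifier, and Section~\ref{sec:theory}
states the bounds. The Appendix contains the complete proofs, which use no
result of \citet{liu2021}.

\section{Distributed Adaptive Nearest Neighbor Classifier}\label{sec:alg}

The observations are divided, without regard to their values, into $m$
sub-samples of fixed sizes $n_1\geq\cdots\geq n_m\geq1$ with sum $N$. Let
$\bfX^j_{(i)}(\bfx)$ be the $i$th closest feature vector to $\bfx$ in sub-sample
$j$, with ties broken by index, and let $Y^j_{(i)}(\bfx)$ be its label. If
machine $j$ contributes $k_j\in\{1,\ldots,n_j\}$ labels, the pooled estimator
and classifier are
\begin{equation}\label{eq:pooled}
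\widehat\eta_{k_1:k_m}(\bfx)=\frac{1}{k_1+\cdots+k_m}
\sum_{j=1}^m\sum_{i=1}^{k_j}Y^j_{(i)}(\bfx),\qquad
\widehat f_{k_1:k_m}(\bfx)=\mbI\big(\widehat\eta_{k_1:k_m}(\bfx)\geq1/2\big).
\end{equation}
The search of \citet{liu2021} runs over steps $k=1,2,\ldots$ and uses the
quantities
\[
k_j(k)=\Big\lceil\frac{kn_j}{n_1}\Big\rceil,\quad
K(k)=\sum_{j=1}^mk_j(k),\quad
t_k=\sqrt{\frac{(d+2)\log N}{2K(k)}},\quad
M=n_1N^{-\frac{d}{2+d}}\log N.
\]
With $\widehat\eta_k=\widehat\eta_{k_1(k):k_m(k)}$, their procedure is
Algorithm~\ref{alg}.

\begin{algorithm}[ht]
\KwIn{a query $\bfx$ and the $m$ sub-samples}
let $\widehat k$ be the first integer $k\geq1$ such that
$|\widehat\eta_k(\bfx)-1/2|>t_k$ or $k\geq M$\;
\KwOut{$\fad(\bfx)=\mbI\big(\widehat\eta_{\widehat k}(\bfx)\geq1/2\big)$}
\caption{The classifier of Liu, Xu and Shang}\label{alg}
\end{algorithm}

We assume $N\geq100$. Then $\log N\leq N^{1/3}$ and so $M\leq n_1$, which
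ensures that no machine is asked for more neighbors than it has.

The reason the algorithm works is as follows. Suppose that $\eta(\bfx)>1/2$, and
fix a reference step $k^*$. If the bias stays below the signal up to step $k^*$,
the noise is unlikely to push $\widehat\eta_k(\bfx)$ below $1/2-t_k$ at any of
these steps. If the signal exceeds the bias by $2t_{k^*}$, then
$\widehat\eta_{k^*}(\bfx)$ is also likely to be above $1/2+t_{k^*}$. The search
then ends by step $k^*$ with the right label, and later steps never have to be
examined.

\section{Asymptotic Properties}\label{sec:theory}

\subsection{Technical Assumptions}\label{sec:assumptions}

We keep the three assumptions of \citet{liu2021}.

\begin{Assumption}[Strong density]\label{a:density}
There are $c_\lambda,r_\lambda>0$ such that $P_\bfX$ has a Lebesgue density
lying between $c_\lambda$ and $1/c_\lambda$ on $\Omega$, and
$\lambda(\Omega\cap B(\bfx,r))\geq c_\lambda\lambda(B(\bfx,r))$ whenever
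$\bfx\in\Omega$ and $0<r<r_\lambda$.
\end{Assumption}

\begin{Assumption}[Smoothness]\label{a:smooth}
For some $\beta\in(0,1]$ and $C_\beta>0$, any $\bfx,\bfz\in\Omega$ satisfy
$|\eta(\bfz)-\eta(\bfx)|\leq C_\beta\|\bfz-\bfx\|^\beta$.
\end{Assumption}

\begin{Assumption}[Margin]\label{a:margin}
There are $\alpha\in[0,d/\beta]$ and $C_\alpha>0$ with
$\pr(\zeta(\bfX)<t)\leq C_\alpha t^\alpha$ for $0<t\leq1/2$.
\end{Assumption}

The first two assumptions control the bias, and the third limits how often the
signal is weak. Below, $C$ denotes a constant that depends only on $d$ and on
the constants in these assumptions.

\subsection{Theoretical Results in General Setting}

Our main inequality holds for any number of machines and any sub-sample sizes.

\begin{theorem}\label{thm:adaptive}
Let Assumptions \ref{a:density}--\ref{a:margin} hold. For all $N\geq100$ and all
$n_1,\ldots,n_m$,
\[
\mcR(\fad)\leq C\bigg[\Big(\frac{\log N}{N}\Big)^{\frac{\beta}{2\beta+d}}
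+\frac1m\sum_{j=1}^mn_j^{-\beta/d}\bigg]^{1+\alpha}.
\]
\end{theorem}

See Appendix~\ref{app:adaptive} for the proof.

Put $\epsilon_0=2\beta/(2\beta+d)$. If $\min_jn_j\gtrsim N^{1-\epsilon}$, the
second term in the bracket is $O(N^{-(1-\epsilon)\beta/d})$. Since
$(1-\epsilon_0)\beta/d=\beta/(2\beta+d)$, comparing exponents gives the
following.

\begin{corollary}\label{cor:rates}
Let Assumptions \ref{a:density}--\ref{a:margin} hold, and let
$\min_jn_j\gtrsim N^{1-\epsilon}$.
\begin{enumerate}
\item[(a)] If $\epsilon\leq\epsilon_0$, then
$\mcR(\fad)\lesssim(N/\log N)^{-\beta(1+\alpha)/(2\beta+d)}$.
\item[(b)] If $\epsilon>\epsilon_0$, then
$\mcR(\fad)\lesssim N^{-(1-\epsilon)\beta(1+\alpha)/d}$.
\end{enumerate}
\end{corollary}

Part (a) is \eqref{eq:target}, extended to the endpoint $\epsilon=\epsilon_0$.
Together with part (b), it supplies an upper bound for unequal sub-samples with
$\epsilon\geq\epsilon_0$, a case that \citet{liu2021} left open.

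Avoiding the count of neighbor sets has a further benefit. Following
\citet{jiang2019}, the proof of Lemma~1 in \citet{liu2021} bounds by $dN^d$ the
number of cells cut out by the $\binom N2$ perpendicular bisectors of the sample
points. This intermediate bound is too small: for $d=1$, generic points give
$\binom N2+1$ cells. We make no claim about the lemma itself, and
Corollary~\ref{cor:rates} shows that \eqref{eq:target} does not depend on it.

For deterministic numbers of neighbors, the same method gives a bound with no
logarithm.

\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{a:density}--\ref{a:margin} hold. For deterministic integers
$1\leq k_j\leq n_j$ with sum $K$,
\[
\mcR(\widehat f_{k_1:k_m})\leq C\bigg[\frac1{\sqrt K}
+\sum_{j=1}^m\frac{k_j}{K}\Big(\frac{k_j}{n_j}\Big)^{\beta/d}\bigg]^{1+\alpha}.
\]
\end{theorem}

See Appendix~\ref{app:fixed} for the proof.

If $k_j\asymp n_jN^{-d/(2\beta+d)}$ uniformly in $j$, both terms in the bracket
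are of order $N^{-\beta/(2\beta+d)}$. This yields the minimax rate, and with it
Theorem~2 of \citet{liu2021}.

\subsection{Theoretical Results with $n_1=\cdots=n_m$}

Equal sub-samples need no separate argument. Let their common size be
$n\asymp N^{1-\epsilon}$, so that $m\asymp N^\epsilon$. For
$\epsilon<\epsilon_0$, Theorem~3(a) of \citet{liu2021} is contained in
Corollary~\ref{cor:rates}(a). For $\epsilon\geq\epsilon_0$, their Theorems~3(b)
and~4 bound the regrets of $\fad$ and of the pooled $1$-NN classifier
$\widehat f_{1:1}$ by a constant times
\[
(\log N)^\Delta\,(N/\log N)^{-(1-\epsilon)\beta(1+\alpha)/d}
\quad\text{for some }\Delta>0.
\]
For $\fad$, Corollary~\ref{cor:rates} gives this with $\Delta=0$, and it removes
every logarithm when $\epsilon>\epsilon_0$. For $\widehat f_{1:1}$, note that
$\epsilon\geq\epsilon_0$ is equivalent to $\epsilon/2\geq(1-\epsilon)\beta/d$.
Theorem~\ref{thm:fixed} therefore gives
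\[
\mcR(\widehat f_{1:1})\leq C\big(m^{-1/2}+n^{-\beta/d}\big)^{1+\alpha}
\lesssim N^{-(1-\epsilon)\beta(1+\alpha)/d}.
\]

\section{Conclusion}

The regret of the distributed adaptive NN classifier is controlled by one moment
of a random variable that is independent of the query. This gives a short proof
of the theorem of Liu, Xu and Shang, and their two regimes of sub-sample size
appear as the two terms of one bound. We have proved upper bounds only, and do
not address whether the rate in Corollary~\ref{cor:rates}(b) is sharp.

\appendix
\numberwithin{equation}{section}

\section{Mathematical Proofs}

Put $\gamma=\beta/d\in(0,1]$. All neighbors and estimators are evaluated at the
random query $\bfX$, and we write $\zeta$ for $\zeta(\bfX)$. Let $\mcF$ be the
$\sigma$-field generated by $\bfX$ and the $N$ training feature vectors.

We use the inequality of \citet{hoeffding1963}: the average of $K$ independent
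$[0,1]$-valued variables differs from its mean by $t$ or more with probability
at most $2e^{-2Kt^2}$. For deterministic $k_1,\ldots,k_m$, it applies to the
estimator \eqref{eq:pooled} conditionally on $\mcF$. Indeed, $\mcF$ determines
which observations vote, and given $\mcF$ their labels are independent with
means $\eta(\bfX^j_{(i)})$.

\subsection{Preliminary Lemmas}

Let $F_\bfx(r)=P_\bfX(B(\bfx,r))$. For $1\leq l\leq n_j$, define
\[
U_{j,l}=F_\bfX\big(\|\bfX^j_{(l)}-\bfX\|\big),
\]
the probability of the ball around the query that reaches its $l$th neighbor on
machine $j$.

\begin{lemma}\label{lem:order}
There is a constant $L$, depending only on $d,\beta,C_\beta,c_\lambda,r_\lambda$,
such that
\begin{enumerate}
\item[(a)] $|\eta(\bfX^j_{(i)})-\eta(\bfX)|\leq LU_{j,l}^\gamma$ almost surely,
for all $i\leq l\leq n_j$;
\item[(b)] the whole array $(U_{j,l})_{j,l}$ is independent of $\bfX$;
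\item[(c)] $\|U_{j,l}^\gamma\|_{1+\alpha}\leq\big((l+1)/n_j\big)^\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta=\min\{1,r_\lambda/(2\sqrt d)\}$ and
$c=c_\lambda^2\lambda(B(0,1))\theta^d$. For $\bfx\in\Omega$ and
$0\leq r\leq\sqrt d$, Assumption~\ref{a:density} gives
$F_\bfx(r)\geq F_\bfx(\theta r)\geq cr^d$. The diameter of $\Omega$ is at most
$\sqrt d$, so Assumption~\ref{a:smooth} yields, with $L=C_\beta c^{-\gamma}$,
\begin{equation}\label{eq:modlip}
|\eta(\bfz)-\eta(\bfx)|\leq L\,F_\bfx(\|\bfz-\bfx\|)^\gamma
\qquad(\bfx,\bfz\in\Omega).
\end{equation}
Since $F_\bfx$ is nondecreasing, (a) follows.

Spheres are $P_\bfX$-null, so $F_\bfx$ is continuous. Given $\bfX=\bfx$, it
therefore maps the distances from $\bfx$ to the $N$ training points to
independent uniform variables on $[0,1]$, and $U_{j,l}$ is the $l$th smallest of
those from machine $j$. The conditional law of the array is thus the same for
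every $\bfx$, which is (b).

In particular, $U_{j,l}$ has the $\mathrm{Beta}(l,n_j-l+1)$ law, and
\[
\ev U_{j,l}^2=\frac{l(l+1)}{(n_j+1)(n_j+2)}\leq\Big(\frac{l+1}{n_j}\Big)^2.
\]
As $\gamma(1+\alpha)\leq\gamma+1\leq2$, Jensen's inequality gives
$\|U_{j,l}^\gamma\|_{1+\alpha}\leq(\ev U_{j,l}^2)^{\gamma/2}$, which proves (c).
\end{proof}

\begin{lemma}\label{lem:margin}
Let $C_1=\max\{C_\alpha,2^\alpha\}$. If $W\geq0$ is independent of $\bfX$, then
\[
\ev[\zeta\,\mbI(\zeta<W)]\leq C_1\ev W^{1+\alpha}.
\]
\end{lemma}

\begin{proof}
For a constant $w\geq0$ we have
$\ev[\zeta\,\mbI(\zeta<w)]\leq w\,\pr(\zeta<w)\leq C_1w^{1+\alpha}$, using
Assumption~\ref{a:margin} if $0<w\leq1/2$ and $1\leq(2w)^\alpha$ if $w>1/2$. Now
integrate over the law of $W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}\label{app:adaptive}

Set
\[
\rho=\Big(\frac{\log N}{N}\Big)^{\frac d{2\beta+d}},\qquad
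k^*=\lceil n_1\rho\rceil\leq n_1,\qquad k_j^*=k_j(k^*).
\]
Because $\beta\leq1$, we have $n_1\rho\leq M$, so every integer $k<k^*$
satisfies $k<M$. Also $n_j\rho\leq k_j^*\leq n_j\rho+2$. Hence
$K(k^*)\geq N\rho=\rho^{-2\gamma}\log N$, and
$2t_{k^*}\leq\sqrt{2d+4}\,\rho^\gamma$.

\medskip
\noindent\emph{Bias.} Let $\mu_k=\ev(\widehat\eta_k\mid\mcF)$. From
$k_j(k)\leq kn_j/n_1+1$ and $K(k)\geq\max\{kN/n_1,m\}$, the share of machine $j$
in the vote satisfies, at every step,
\[
\frac{k_j(k)}{K(k)}\leq w_j:=\frac{n_j}{N}+\frac1m.
\]
By Lemma~\ref{lem:order}(a),
\begin{equation}\label{eq:bias}
|\mu_k-\eta(\bfX)|\leq D:=L\sum_{j=1}^mw_jU_{j,k_j^*}^\gamma
\qquad\text{for all }k\leq k^*.
\end{equation}
Let $W=D+2t_{k^*}$. By Lemma~\ref{lem:order}(b), $W$ is independent of $\bfX$.

\medskip
\noindent\emph{Noise.} Let $G$ be the event that $|\widehat\eta_k-\mu_k|<t_k$
for all $k\leq k^*$. Hoeffding's inequality and a union bound give
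$\pr(G^c)\leq2k^*N^{-(d+2)}\leq1/N$.

\medskip
\noindent\emph{Stopping.} We claim that $\fad(\bfX)=f^*(\bfX)$ on
$G\cap\{\zeta\geq W\}$. Suppose first that $\eta(\bfX)>1/2$. By \eqref{eq:bias},
\[
\widehat\eta_k-\tfrac12>\zeta-D-t_k\geq2t_{k^*}-t_k
\qquad\text{for all }k\leq k^*.
\]
Thus $\widehat\eta_k-1/2>-t_k$ at all these steps. A stop at a step $k<k^*$
cannot be due to $k\geq M$, so it requires $\widehat\eta_k-1/2>t_k$ and returns
the label $1$. If the search reaches $k^*$, then
$\widehat\eta_{k^*}-1/2>t_{k^*}$, so it stops there and again returns $1$. When
$\eta(\bfX)<1/2$, the same argument applied to $1/2-\widehat\eta_k$ shows that
the label is $0$.

\medskip
\noindent\emph{Regret.} The claim, \eqref{eq:regret}, the bound $2\zeta\leq1$
and Lemma~\ref{lem:margin} give
\begin{equation}\label{eq:main}
\mcR(\fad)\leq\pr(G^c)+2\,\ev[\zeta\,\mbI(\zeta<W)]
\leq\frac1N+2C_1\|W\|_{1+\alpha}^{1+\alpha}.
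\end{equation}
Let $b=m^{-1}\sum_jn_j^{-\gamma}$. We have $\sum_jw_j=2$, and also
$\sum_jw_jn_j^{-\gamma}\leq2b$, as one sees by expanding
$\sum_{i,j}(n_i-n_j)(n_i^{-\gamma}-n_j^{-\gamma})\leq0$. By Minkowski's
inequality, Lemma~\ref{lem:order}(c) and the subadditivity of
$u\mapsto u^\gamma$,
\[
\|W\|_{1+\alpha}\leq2t_{k^*}+L\sum_{j=1}^mw_j\Big(\rho+\frac3{n_j}\Big)^\gamma
\leq\big(\sqrt{2d+4}+2L\big)\rho^\gamma+6Lb.
\]
Finally, $1/N\leq\rho^{\gamma(1+\alpha)}$ because $\beta(1+\alpha)\leq2\beta+d$.
So \eqref{eq:main} gives $\mcR(\fad)\leq C(\rho^\gamma+b)^{1+\alpha}$, which is
the theorem. \qed

\subsection{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Write $\widehat\eta=\widehat\eta_{k_1:k_m}$ and $\mu=\ev(\widehat\eta\mid\mcF)$,
and now let $D=L\sum_j(k_j/K)U_{j,k_j}^\gamma$. By Lemma~\ref{lem:order}, $D$ is
independent of $\bfX$, and
\[
|\mu-\eta(\bfX)|\leq D,\qquad
\|D\|_{1+\alpha}\leq2L\sum_{j=1}^m\frac{k_j}{K}\Big(\frac{k_j}{n_j}\Big)^\gamma.
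\]
If $\widehat f_{k_1:k_m}(\bfX)\neq f^*(\bfX)$, then
$|\widehat\eta-\eta(\bfX)|\geq\zeta$, so either $\zeta<2D$ or
$|\widehat\eta-\mu|\geq\zeta/2$. Let $V=\sqrt{2\xi/K}$, where $\xi$ is a
standard exponential variable independent of everything else. By Hoeffding's
inequality,
\[
\pr\big(|\widehat\eta-\mu|\geq\zeta/2\mid\mcF\big)\leq2e^{-K\zeta^2/2}
=2\,\pr(\zeta<V\mid\mcF).
\]
Applying Lemma~\ref{lem:margin} to $2D$ and to $V$, we obtain
\[
\mcR(\widehat f_{k_1:k_m})
\leq2\,\ev[\zeta\,\mbI(\zeta<2D)]+4\,\ev[\zeta\,\mbI(\zeta<V)]
\leq2C_1\ev(2D)^{1+\alpha}+4C_1\ev V^{1+\alpha}.
\]
The theorem follows, since
$\ev V^{1+\alpha}=(2/K)^{(1+\alpha)/2}\,\Gamma\big((3+\alpha)/2\big)$. \qed

\begin{thebibliography}{99}

\bibitem[Audibert and Tsybakov(2007)]{audibert2007}
Audibert, J.-Y. and Tsybakov, A.~B. (2007).
Fast learning rates for plug-in classifiers.
\emph{Annals of Statistics} 35, 608--633.

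\bibitem[Balsubramani et~al.(2019)]{balsubramani2019}
Balsubramani, A., Dasgupta, S., Freund, Y. and Moran, S. (2019).
An adaptive nearest neighbor rule for classification.
\emph{Advances in Neural Information Processing Systems} 32. arXiv:1905.12717.

\bibitem[Biau and Devroye(2015)]{biau2015}
Biau, G. and Devroye, L. (2015).
\emph{Lectures on the Nearest Neighbor Method}. Springer.

\bibitem[Cai and Wei(2019)]{cai2019}
Cai, T.~T. and Wei, H. (2019).
Transfer learning for nonparametric classification: minimax rate and adaptive
classifier. arXiv:1906.02903.

\bibitem[Chaudhuri and Dasgupta(2014)]{chaudhuri2014}
Chaudhuri, K. and Dasgupta, S. (2014).
Rates of convergence for nearest neighbor classification.
\emph{Advances in Neural Information Processing Systems} 27, 3437--3445.

\bibitem[D{\"o}ring et~al.(2018)]{doring2018}
D{\"o}ring, M., Gy{\"o}rfi, L. and Walk, H. (2018).
Rate of convergence of $k$-nearest-neighbor classification rule.
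\emph{Journal of Machine Learning Research} 18(227), 1--16.

\bibitem[Gadat et~al.(2016)]{gadat2016}
Gadat, S., Klein, T. and Marteau, C. (2016).
Classification in general finite dimensional spaces with the $k$-nearest
neighbor rule. \emph{Annals of Statistics} 44, 982--1009.

\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963).
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association} 58, 13--30.

\bibitem[Jiang(2019)]{jiang2019}
Jiang, H. (2019).
Non-asymptotic uniform rates of consistency for $k$-NN regression.
\emph{AAAI Conference on Artificial Intelligence}. arXiv:1707.06261.

\bibitem[Lepskii(1991)]{lepskii1991}
Lepskii, O.~V. (1991).
On a problem of adaptive estimation in Gaussian white noise.
\emph{Theory of Probability and Its Applications} 35, 454--466.

\bibitem[Liu et~al.(2021)]{liu2021}
Liu, R., Xu, G. and Shang, Z. (2021).
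Distributed adaptive nearest neighbor classifier: algorithm and theory.
arXiv:2105.09788.

\bibitem[Puchkin and Spokoiny(2020)]{puchkin2020}
Puchkin, N. and Spokoiny, V. (2020).
An adaptive multiclass nearest neighbor classifier.
\emph{ESAIM: Probability and Statistics} 24. arXiv:1804.02756.

\bibitem[Qiao et~al.(2019)]{qiao2019}
Qiao, X., Duan, J. and Cheng, G. (2019).
Rates of convergence for large-scale nearest neighbor classification.
\emph{Advances in Neural Information Processing Systems} 32. arXiv:1909.01464.

\bibitem[Ryu and Kim(2022)]{ryu2022}
Ryu, J.~J. and Kim, Y.-H. (2022).
One-nearest-neighbor search is all you need for minimax optimal regression and
classification. arXiv:2202.02464, version of July 2022.

\end{thebibliography}

\end{document}
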